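# On the Gap Between Pseudo-Dimensional and Alexandrov Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiorov and Ratsaby showed that for Sobolev classes the error $\rho_n$ of approximation by manifolds of pseudo-dimension $n$ has the same order as the Alexandrov width $a_n$, defined by $n$ continuously selected parameters. We prove that this is not a general law. In every $L_q[0,1]$, $1\le q<\infty$, there are compact sets on which a manifold of pseudo-dimension $n$ does better than any method with $cn^2/\log^2 n$ continuous parameters, where $c=c(q)>0$. For convex, centrally symmetric, bounded classes in $L_2$ we find the exponent at which the two widths separate. If $\alpha>1/2$ and one of them is of order $n^{-\alpha}$, then so is the other. For every $0<\alpha<1/2$ there is such a class with $\rho_n=O(n^{-\alpha})$ and $a_n\ge c\,n^{-\alpha/2}(\log n)^{-\alpha}$.

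*AMS classification:* 41A46, 41A65, 54F45, 68Q32.

*Key words and phrases:* Nonlinear widths, Pseudo-dimension, Continuous selection, Entropy numbers.

## 1. Introduction

A single curve can pass arbitrarily close to every point of a compact set, so a theory of nonlinear widths has to restrict the methods it admits. The classical restriction is topological: the parameters must depend continuously on the function being approximated [5]. Ratsaby and Maiorov [15], [10] proposed a statistical restriction instead. They bounded the pseudo-dimension of the approximating set, which controls the number of examples needed to learn a member of that set.

Throughout, $(X,\mu)$ is a $\sigma$-finite measure space, $L_q=L_q(X,\mu)$, and all functions are real and measurable.

**Definition 1** (Pseudo-Dimension). A class $H$ of functions on $X$ *shatters* the points $x_1,\dots,x_m$ if, for some thresholds $y_1,\dots,y_m$, the patterns $(1_{\{h(x_i)>y_i\}})_{i\le m}$, $h\in H$, fill $\{0,1\}^m$. The pseudo-dimension $\dim_p(H)$ is the supremum of such $m$.

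**Definition 2** (Widths). For $F\subset L_q$ put

$$\rho_n(F,L_q)=\inf_{\dim_p(H)\le n}\ \sup_{f\in F}\ \inf_{h\in H}\|f-h\|_{L_q},$$

$$a_n(F,L_q)=\inf_{r,M}\ \sup_{f\in F}\|f-M(r(f))\|_{L_q}.$$

Here $r:F\to\mathbf R^n$ is continuous and $M:\mathbf R^n\to L_q$ is arbitrary. As in [10], we call $a_n$ the Alexandrov width. The entropy number $e_n(F,L_q)$ is the infimum of the radii for which $2^n$ balls cover $F$.

We shall use four known properties. The first combines the Sauer–Shelah lemma with the value of $\dim_p$ for linear spaces; see [8].

**Property 1.** *If $\dim_p(H)\le n$ and $m\ge n\ge1$, then $H$ has at most $(em/n)^n$ patterns on any $m$ points with fixed thresholds. An $n$-dimensional linear space has pseudo-dimension $n$.*

**Property 2.** *Let $\dim_p(H)\le n$, $n\ge 1$, and let $|h|\le u$ for all $h\in H$, where $u\in L_2$. For $0<\varepsilon<1$, the class $H$ has an $\varepsilon\|u\|_{L_2}$-net in $L_2$ of at most $(c/\varepsilon)^{2n}$ elements, where $c$ is an absolute constant.*

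This is Haussler's bound [9, Corollary 3], applied to the functions $h/u$ and the probability measure proportional to $u^2\mu$. Cutting all members of a class at the levels $\pm u(x)$ does not increase its pseudo-dimension.

**Property 3.** *If $f:S^n\to F$ is continuous and $\|f(y)-f(-y)\|_{L_q}\ge 2t$ for all $y$, then $a_n(F,L_q)\ge t$.*

Indeed, by Borsuk's theorem $r\circ f$ identifies two antipodal points. This is the method of [5].

**Property 4.** *We have $\rho_n(F,L_q)\le e_n(F,L_q)$. If $F\subset L_2$ is totally bounded, then $a_{26n}(F,L_2)\le 3e_n(F,L_2)$.*

The first inequality holds because $2^n$ functions cannot shatter $n+1$ points. The second is due to Cohen, DeVore, Petrova, and Wojtaszczyk [4, Theorem 4.1].

Maiorov and Ratsaby [10] found that $\rho_n$ is of order $n^{-r/d}$ for the Sobolev class $W_p^{r,d}$. Since $a_n$ has the same order (see [5], [16]), they concluded that the two kinds of approximation are equally powerful for this class. Dinh Dũng [6], [7] found the same agreement for classes of mixed smoothness. We ask whether the agreement reflects a general relation between the two widths. In one direction a gap is easy to produce.

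**Example.** Let $r_j$ be the Rademacher functions, let $1\ge\lambda_j\downarrow0$, and let $F$ be the closed convex hull of $\{\pm\lambda_jr_j\}$ in $L_2[0,1]$. Soft thresholding of the coefficients at their $(n+1)$st largest modulus is continuous. It leaves at most $n$ nonzero coefficients and has error at most $n^{-1/2}$. Such coefficient sequences are determined by $2n$ Vandermonde functionals, so $a_{2n}\le n^{-1/2}$.

If $\rho_n<\lambda_N/2$, then cutting and Property 2 give $N\le c^n$. Thus $\rho_n$ can tend to zero arbitrarily slowly. ■

The question that matters for [10] is the opposite one: can manifolds of finite pseudo-dimension, whose selection is unrestricted, do substantially better than continuous methods? For uniformly bounded classes in $L_2[0,1]$ they cannot. By Properties 2 and 4, $\rho_n=O(n^{-\alpha})$ then implies $a_n=O((n/\log n)^{-\alpha})$. We show that without uniform boundedness the gain can be nearly quadratic in the number of parameters.

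Related questions about VC dimension and high-dimensional spheres have been studied by Chornomaz, Moran, and Waknine [3] and by Bourneuf, Kiladjian, and Thomassé [1]. There the approximating class must be correct at every prescribed point, which corresponds to the uniform norm. Our results concern integral norms.

## 2. Main Results

**Theorem 1** (Quadratic Gap). *There is an absolute constant $c_1>0$ with the following property. For $1\le q<\infty$ and integers $1\le n\le m$, $m\ge2$, there is a compact set $F\subset L_q[0,1]$ such that*

$$a_m(F,L_q)\ge\frac14,\qquad \rho_n(F,L_q)\le 2\exp\left(-\frac{c_1n^2}{q\,m\log^2m}\right).$$

In particular, no inequality $a_{m(n)}\le C\rho_n$ can hold for all compact sets if $m(n)=o(n^2/\log^2n)$. Theorem 1 bounds the gap from below; no matching upper bound is claimed here.

The gap also appears in the rates for a single class. Below, *symmetric* means that $F=-F$.

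**Theorem 2** (Different Rates).

(i) *For $1\le q<\infty$ and $\alpha>0$ there is a compact set $F\subset L_q[0,1]$ such that, for all $n\ge2$,*

$$\rho_n(F,L_q)\le c_2n^{-\alpha},\qquad a_n(F,L_q)\ge c_3n^{-\alpha/2}(\log n)^{-3\alpha/2}.$$

(ii) *For $1<q<\infty$ and $0<\alpha<\min(1/2,\,1-1/q)$ there is a convex, symmetric, compact set $F\subset L_q[0,1]$ such that, for all $n\ge2$,*

$$\rho_n(F,L_q)\le c_2n^{-\alpha},\qquad a_n(F,L_q)\ge c_3n^{-\alpha/2}(\log n)^{-\alpha}.$$

*The constants $c_2,c_3>0$ depend only on $q$ and $\alpha$.*

**Theorem 3** (Equal Rates). *Let $F\subset L_2(X,\mu)$ be convex, symmetric, and bounded, and let $\alpha>1/2$. If one of the sequences*

$$\rho_n(F,L_2),\qquad a_n(F,L_2),\qquad e_n(F,L_2)$$

*is $O(n^{-\alpha})$, then so are the other two. If one of them is of exact order $n^{-\alpha}$, then so are the other two.*

Thus in $L_2$ the agreement found in [10] extends to all convex symmetric bounded classes with exponent above $1/2$. By the Example, Theorem 3 fails at $\alpha=1/2$. By the Example and Theorem 2(ii), for every $\alpha<1/2$ neither width controls the rate of the other.

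Theorem 3 is an inequality of the type introduced by Carl [2]. For $a_n$ such inequalities fail for general compact sets [4]. The part of Theorem 3 that concerns $a_n$ is close in spirit to the comparison of entropy with volumes of projections by Milman and Pisier [11].

## 3. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We omit the space from the notation for widths.

### 3.1. *Proof of Theorem* 1

Fix $k\ge2$, and let $Y=\mathbf R^k/\mathbf Z^k$ with its Euclidean metric. We shall cover $Y$ by small tiles and write a word on each, so that touching tiles have almost equal words and distant tiles disagree in every position. This forces a large Alexandrov width. At the same time, each letter will leave few possibilities for the letters before it. This forces a small pseudo-dimension.

Call $b:Y\to\{0,1,2,\dots\}$ *admissible* if, for each $j\ge1$, the set $\{b\ge j\}$ is a compact polyhedron of dimension at most $k-j$. For $j>k$ this means that the set is empty, so $b\le k$.

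A *tiling* $\mathcal T$ is a finite cover of $Y$ by nonempty compact polyhedra, called tiles, with two properties. The tiles are colored by $0,\dots,k$ so that tiles of the same color are disjoint. Also, the function

$$\nu_{\mathcal T}(y)=\#\{\sigma\in\mathcal T:y\in\sigma\}-1$$

is admissible. The *mesh* is the largest diameter of a tile.

**Claim 1.** *If $b$ and $b'$ are admissible, then $b+b'(\cdot+v)$ is admissible for almost every $v$. For each admissible $b$ there are tilings $\mathcal T$ of arbitrarily small mesh with $b+\nu_{\mathcal T}$ admissible.*

**Proof.** For almost every relative translation, simplices of dimensions $d$ and $d'$ are disjoint or meet in dimension at most $d+d'-k$. This gives the first assertion.

For the second, take the barycentric subdivision of a fine triangulation of $Y$. Color each vertex by the dimension of the simplex whose barycenter it is. Assign to the vertex the set where its barycentric coordinate is the largest one, ties allowed. Tiles of the same color are disjoint, and $j+1$ tiles meet in dimension at most $k-j$. Now translate this tiling generically. ■

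Every finite family of closed subsets of $Y$ has a *separation number* $\ell>0$: the members that meet a given set of diameter at most $\ell$ have a common point. To see this, apply Lebesgue's covering lemma to the complements of each subfamily with empty intersection. In particular, if the family contains a tiling, then a set of diameter at most $\ell$ meets at most $k+1$ of its tiles.

For two words of equal length, let $d(W,W')$ be the fraction of positions at which they differ. Fix a number $s$ with $1/(128k)\le s\le1/2$, and put

$$P=2^{20}k^5,\qquad A_j=(1-s/64)^je^{s^2k}.$$

Let $Z$ be the disjoint union of sets $Z_0,\dots,Z_k$, each with $4P^2+2P+1$ elements. We call its elements *seeds*. Let $\pi_1,\dots,\pi_N$ be a list of all maps $Z\to\{1,\dots,2k\}$. Finally, put $\Lambda=(k+1)^4|Z|$, so that $\log\Lambda\le C\log k$.

**Lemma 1.** *Let $j\ge0$, let $\varepsilon>0$, and let $b$ be admissible. There are a tiling $\mathcal T$ and words $W(\sigma)$, $\sigma\in\mathcal T$, of length $N^j$ over a finite alphabet, with the following properties.*

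(a) *The function $b+\nu_{\mathcal T}$ is admissible.*

(b) *For each position $t$ and letter $p$, the union of the tiles with $W_t(\sigma)=p$ has diameter at most $\varepsilon$.*

(c) *For each $t$ and $p$, these tiles have at most $\Lambda^j$ different prefixes $(W_1(\sigma),\dots,W_t(\sigma))$.*

(d) *If $y\in\sigma\cap\sigma'$, then $d(W(\sigma),W(\sigma'))\le A_je^{-s^2b(y)}$.*

The induction concatenates the words of many tilings, each far finer than the preceding one. Near a point where $\nu+1$ old tiles meet, two seeds choose the same old tile with probability at least $c/(\nu+1)$, and this shortens the distance between the words. The gain is small when $\nu$ is large. But then the point lies in a set of codimension $\nu$, and the factor $e^{-s^2b}$ in (d) supplies a gain in the *next* tiling. One of the two gains is always at least a constant times $s$. The use of shifted covers, with each point on few of their boundaries, goes back to Kolmogorov and Ostrand [13].

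**Proof.** For $j=0$, take a tiling of mesh at most $\varepsilon$ from Claim 1 and give each tile its own letter. Property (d) holds because $b\le k$.

Assume the lemma for $j$, and let $b$ and $\varepsilon$ be given.

*Step 1. The scales.* Put $\varepsilon_0=\varepsilon$. We proceed through stages $i=1,\dots,N+4$.

At stage $i$, consider the family consisting of the sets $\{b\ge l\}$, $1\le l\le k$, and all tiles and translated tiles chosen at earlier stages. Choose $0<\varepsilon_i\le\varepsilon_{i-1}/10$ so that $10\varepsilon_i$ is a separation number for this family. Then make the following choices.

- If $i\le N$, choose a tiling $\mathcal T_i$ with words of length $N^j$ by the induction hypothesis, applied to $\varepsilon_i$ and $b+\nu_{\mathcal T_{i-1}}$. Here $\nu_{\mathcal T_0}=0$.
- If $1\le i-2\le N$, choose vectors $v_{i-2,u}$, $1\le u\le2k$, of length at most $\varepsilon_i$, such that $\sum_u\nu_{\mathcal T_{i-2}}(\cdot+v_{i-2,u})$ is admissible. This is possible by Claim 1. The translated tiles of this stage are $\tau-v_{i-2,u}$, $\tau\in\mathcal T_{i-2}$.
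- If $1\le i-3\le N$, choose a tiling $\mathcal S_{i-3}$ of mesh at most $\varepsilon_i$, and mark a point in each of its tiles.

The first choice can be repeated at the next stage. Indeed, $b+\nu_{\mathcal T_i}$ has polyhedral superlevel sets and, by (a), is bounded above by an admissible function.

For $x\in Y$, fix a tile $g_i(x)\in\mathcal T_i$ containing $x$. Also fix a tile of $\mathcal S_i$ containing $x$, and let $r_i(x)$ be its marked point.

Put $\delta=\varepsilon_{N+4}/(2k+1)$. By Claim 1, choose a tiling $\mathcal T$ of mesh at most $\delta$ that satisfies (a).

*Step 2. The words.* For $\sigma\in\mathcal T$, choose $x_{N+1}(\sigma)\in\sigma$ and define

$$x_i(\sigma)=r_i(x_{i+1}(\sigma)),\qquad i=N,\dots,1.$$

Since $r_i$ moves points by at most $\varepsilon_{i+3}$,

$$\operatorname{dist}(x_i(\sigma),y)\le2\varepsilon_{i+3}\qquad\text{for all }y\in\sigma.\tag{1}$$

In Step 4 we shall assign a seed $z(\sigma)$ to each tile. Given the seeds, put

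$$\tau_i(\sigma)=g_i\big(x_i(\sigma)+v_{i,\pi_i(z(\sigma))}\big)\in\mathcal T_i,$$

and let $W(\sigma)$ be the concatenation of $W(\tau_1(\sigma)),\dots,W(\tau_N(\sigma))$.

Properties (b) and (c) hold for any assignment of seeds. Fix a position in the $i$th block and a letter $p$, and let $B$ be the union of the tiles of $\mathcal T$ that have $p$ in this position. By (1), each point of $B$ is within $2\varepsilon_{i+3}+\varepsilon_{i+2}\le\varepsilon_i$ of the corresponding union of tiles of $\mathcal T_i$. Hence $\operatorname{diam}B\le3\varepsilon_i\le\varepsilon$, which is (b).

To count the prefixes of these tiles, first fix the seed, in one of $|Z|$ ways. By (1), all the points $x_l(\sigma)$ with $l\ge i-3$ lie in a set of diameter at most $7\varepsilon_i$. This set, and each of its translates, meets at most $k+1$ tiles of any tiling chosen before stage $i$. Therefore each of

$$\tau_{i-1}(\sigma),\qquad\tau_{i-2}(\sigma),\qquad\tau_{i-3}(\sigma),\qquad x_{i-4}(\sigma)$$

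has at most $k+1$ possible values, where terms with nonpositive index are omitted.

The seed and $x_{i-4}(\sigma)$ determine $\tau_1(\sigma),\dots,\tau_{i-4}(\sigma)$. The part of the prefix inside the $i$th block has at most $\Lambda^j$ values. The total is at most $|Z|(k+1)^4\Lambda^j=\Lambda^{j+1}$, which is (c).

*Step 3. Bad pairs of seeds.* Let $U\subset Y$ be nonempty, with diameter at most $\varepsilon_{N+4}$, and put $b(U)=\max_Ub$. For $1\le i\le N$, let $U_i$ and $V_i$ be the closed neighborhoods of $U$ of radii $2\varepsilon_{i+3}$ and $2\varepsilon_{i+2}$, respectively. Then $U_i+v_{i,u}\subset V_i$ for all $u$.

Let $\nu_i+1$ be the number of tiles of $\mathcal T_i$ that meet $V_i$, and let $D_i$ be the largest distance between their words. Put $\nu_0=0$. We have

$$D_i\le A_j\,e^{-s^2b(U)}e^{-s^2\nu_{i-1}}.\tag{2}$$

Indeed, for $i\ge2$ the set $V_{i-1}$ contains $V_i$ and has diameter at most $5\varepsilon_{i+1}$. So the tiles of $\mathcal T_{i-1}$ and $\mathcal T_i$ that meet it have a common point $y$ with $b(y)\ge b(U)$. Property (d) of $\mathcal T_i$ at $y$ gives (2). For $i=1$, argue in the same way with $V_1$.

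Call an ordered pair $(u,u')\in\{1,\dots,2k\}^2$ *locked at $i$* if the set $(U_i+v_{i,u})\cup(U_i+v_{i,u'})$ meets only one tile of $\mathcal T_i$.

Since $\operatorname{diam}U_i\le5\varepsilon_{i+3}$, all translated tiles $\tau-v_{i,u}$ that meet $U_i$ have a common point $y$. At this point $\sum_u\nu_{\mathcal T_i}(y+v_{i,u})\le k$. Hence for at least $k$ indices $u$, the set $U_i+v_{i,u}$ meets only one tile. Group these indices according to that tile. There are at most $\nu_i+1$ groups, so the Cauchy–Schwarz inequality gives

$$\#\{\text{pairs locked at }i\}\ge\frac{k^2}{\nu_i+1}.\tag{3}$$

For distinct seeds $z,z'$ put

$$\Delta_U(z,z')=\frac1N\sum_{i=1}^ND_i\,1_{\{(\pi_i(z),\pi_i(z'))\text{ is not locked at }i\}}.$$

Define a graph $G_U$ on $Z$ by joining $z$ and $z'$ when $\Delta_U(z,z')>A_{j+1}e^{-s^2b(U)}$. Enlarging $U$ can only increase $D_i$ and $b(U)$, and can only destroy locked pairs. Thus

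$$U\subset U'\quad\Longrightarrow\quad G_U\subset G_{U'}.\tag{4}$$

We show that *$G_U$ does not contain $P$ disjoint edges.* Take any $P$ disjoint pairs $(z,z')$ of distinct seeds. For $i$ uniform in $\{1,\dots,N\}$, their images $(\pi_i(z),\pi_i(z'))$ are independent and uniform on a set of $4k^2$ elements. By Chebyshev's inequality, the probability that some element is hit fewer than $P/(8k^2)$ times is at most

$$4k^2\cdot\frac{16k^2}{P}=\frac1{2^{14}k}\le\frac s{128}.$$

For every other $i$, (3) shows that a fraction at least $1/(8(\nu_i+1))$ of the $P$ pairs have locked images. By (2), the average of $\Delta_U$ over the $P$ pairs is therefore at most $A_je^{-s^2b(U)}$ times

$$\frac s{128}+\frac1N\sum_{i=1}^Ne^{-s^2\nu_{i-1}}\left(1-\frac1{8(\nu_i+1)}\right).\tag{5}$$

Use $xy\le(x+y)/2$ for $x,y\in[0,1]$, and shift the index of the exponential. Then (5) is at most

$$\frac s{128}+\frac1{2N}+\frac1{2N}\sum_{i=1}^N\left(e^{-s^2\nu_i}+1-\frac1{8(\nu_i+1)}\right).$$

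Each summand is at most $2-s/16$. This is clear if $\nu_i+1\le2/s$. Otherwise $\nu_i\ge1/s$, and $e^{-s^2\nu_i}\le e^{-s}\le1-s/2$. Since $1/N\le s/128$, the quantity (5) is at most $1-s/64$. So at least one of the $P$ pairs is not an edge.

*Step 4. The choice of seeds.* For a tile $\sigma\in\mathcal T$ of color $l$, let $U(\sigma)$ be its closed neighborhood of radius $(k-l)\delta$. This set has diameter at most $\varepsilon_{N+4}$. Choose $z(\sigma)\in Z_l$ so that, in the graph $G_{U(\sigma)}$, it has degree at most $2P$ and all its neighbors have degree greater than $2P$.

Such a seed exists. By Step 3, the vertex set $Q$ of a maximal matching has fewer than $2P$ elements, and it meets every edge. Exclude $Q$ and the neighbors of those members of $Q$ whose degree is at most $2P$. At most $2P+4P^2$ seeds are excluded, and any remaining seed of $Z_l$ will do.

Now let $y\in\sigma\cap\sigma'$, with $\sigma\ne\sigma'$. The two colors differ, and so do the two seeds. Suppose that $\sigma'$ has the smaller color. Then

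$$\{y\}\subset U(\sigma)\subset U(\sigma').$$

By (4), the seed $z(\sigma')$ has degree at most $2P$ in $G_{U(\sigma)}$. Hence it is not adjacent to $z(\sigma)$ in that graph, nor in $G_{\{y\}}$.

Take $U=\{y\}$ in Step 3. By (1), both $x_i(\sigma)$ and $x_i(\sigma')$ lie in $U_i$. So $\tau_i(\sigma)$ and $\tau_i(\sigma')$ both meet $V_i$, and they coincide if $(\pi_i(z(\sigma)),\pi_i(z(\sigma')))$ is locked at $i$. It follows that

$$d(W(\sigma),W(\sigma'))\le\Delta_{\{y\}}(z(\sigma),z(\sigma'))\le A_{j+1}e^{-s^2b(y)},$$

which is (d). ■

We next turn words into functions.

**Lemma 2.** *Let $1\le q<\infty$, let $k\ge2$ and $1\le J\le64k$ be integers, and put $\theta=\exp(-J^2/(2^{14}k))$. On any interval there are a finite class $H$ of nonnegative step functions of $L_q$-norm one and a compact set $F$ with the following properties.*

(a) *We have $\dim_p(H)\le CJ\log k$, with $C$ absolute. At each point the members of $H$ take at most one nonzero value.*

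(b) *Each $f\in F$ is a convex combination of at most $k+1$ members of $H$, and lies within $(2\theta)^{1/q}$ of $H$.*

(c) *We have $a_{k-1}(F)\ge(1-\theta)/2$.*

**Proof.** Apply Lemma 1 with $s=J/(128k)$, $j=J$, $b=0$, and $\varepsilon=1/10$. The words of touching tiles are at distance at most

$$A_J\le\exp(-sJ/64+s^2k)=\theta.$$

Let $R=N^J$ be the length of the words. To the pairs $(t,p)$ of a position and a letter, assign disjoint subintervals. Let $\chi_{t,p}$ be their indicator functions, normalized in $L_q$. Put

$$h_\sigma=R^{-1/q}\sum_{t=1}^R\chi_{t,W_t(\sigma)},\qquad H=\{h_\sigma:\sigma\in\mathcal T\}.$$

Suppose that $H$ shatters $m$ points. They lie in the chosen subintervals. Among the corresponding pairs take one, $(t,p)$, with $t$ largest. The tiles with $W_t(\sigma)=p$ must produce $2^{m-1}$ patterns, and each pattern is determined by the prefix of length $t$. Thus $2^{m-1}\le\Lambda^J$, which proves (a).

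Let $\ell\le1/10$ be a separation number for $\mathcal T$. Take a continuous partition of unity $(\varphi_\sigma)$ on $Y$, with $\varphi_\sigma$ supported within distance $\ell/2$ of $\sigma$. Put

$$f(y)=\sum_\sigma\varphi_\sigma(y)h_\sigma,$$

and let $F$ be the image under $f$ of the sphere $\{|y|=1/4\}\subset Y$.

The tiles that contribute to $f(y)$ have a common point. Hence there are at most $k+1$ of them, and their words are pairwise within $\theta$. Since $\|h_\sigma-h_{\sigma'}\|_{L_q}^q=2d(W(\sigma),W(\sigma'))$, we obtain (b).

If $\sigma$ contributes to $f(y)$, then the coefficients of $\chi_{t,W_t(\sigma)}$ in $f(y)$, $1\le t\le R$, have mean at least $R^{-1/q}(1-\theta)$. By Jensen's inequality, $\|f(y)\|_{L_q}\ge1-\theta$.

Antipodal points of the sphere are at distance $1/2$ in $Y$. By Lemma 1(b), the functions $f(y)$ and $f(-y)$ have disjoint supports. Property 3 now gives (c). ■

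We complete the proof of Theorem 1. Take $k=m+1$, and choose an absolute constant $C_0\ge2$ such that the bound in Lemma 2(a) is at most $C_0J\log m$. Put

$$J=\left\lfloor\frac n{C_0\log m}\right\rfloor,\qquad\theta_0=\exp\left(-\frac{c_1n^2}{m\log^2m}\right).$$

If $\theta_0>1/2$, let $F$ be the unit sphere of an $(m+1)$-dimensional subspace. Then $a_m(F)\ge1$ and $\rho_n(F)\le1\le2\theta_0^{1/q}$.

If $\theta_0\le1/2$ and $c_1$ is small enough, then $1\le J\le k$ and $\theta\le\theta_0$. The set $F$ of Lemma 2 has $a_m(F)\ge1/4$ and $\rho_n(F)\le2\theta_0^{1/q}$. ■

### 3.2. *Proof of Theorem* 2

In this section constants may depend on $q$ and $\alpha$, and $k$ runs over the sufficiently large powers of two. For each $k$ we take sets $H_k,F_k$ from Lemma 2, with $J=J_k$ specified below. We place them on pairwise disjoint subintervals of $[0,1]$. The integer $n_k$ will be an upper bound for $\dim_p(H_k)$.

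**Claim 2.** *Let integers $s_k\ge1$ be given for finitely many $k$, and let $S\ge\sum s_k$ be an integer. Let $G$ consist of all linear combinations that use at most $s_k$ members of each of these $H_k$. If $G$ shatters $m$ points, where $m\ge S$ and $m\ge n_k$ for these $k$, then*

$$m\log2\le S\log\frac{em}S+\sum_ks_kn_k\log\frac{em}{n_k}.\tag{6}$$

**Proof.** By Lemma 2(a) and Property 1, the class $H_k$ has at most $(em/n_k)^{n_k}$ restrictions to the $m$ points. Once the restrictions of all the terms are chosen, their span has at most $(em/S)^S$ patterns. ■

**Proof of (i).** Take $J_k=\lceil C\sqrt{k\log k}\,\rceil$, with $C$ so large that $(2\theta)^{1/q}\le k^{-2\alpha}$ in Lemma 2. In particular $\theta\le1/2$. We may take $n_k=\lceil C\sqrt k\log^{3/2}k\rceil$.

By Lemma 2(b) and Claim 2, $\dim_p(F_k)\le Ckn_k\log k$, which is at most $k^2$ for large $k$. Define the compact set

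$$F=\{0\}\cup\bigcup_kn_k^{-\alpha}F_k.$$

For the least allowed $k>n$ we have $a_n(F)\ge n_k^{-\alpha}/4$. This is the stated lower bound.

For the upper bound, approximate the block $n_k^{-\alpha}F_k$

- by itself, if $k^2\le n$;
- by $n_k^{-\alpha}H_k$, if $n_k\le n<k^2$;
- by $\{0\}$, if $n<n_k$.

In each case the error is at most $n^{-\alpha}$ and the pseudo-dimension is at most $n$.

Let $G$ be the union of these classes and $\{0\}$. No member of $G$ differs from zero on two of the subintervals, so a set shattered by $G$ lies in a single subinterval. Adding one function to a class raises its pseudo-dimension by at most one. Hence $\dim_p(G)\le n+1$ and $\rho_{n+1}(F)\le n^{-\alpha}$. ■

**Proof of (ii).** Take $J_k=\lceil128\sqrt k\,\rceil$, so that $\theta\le1/2$, and $n_k=\lceil C\sqrt k\log k\rceil$. Let $F$ be the closed convex hull of $\bigcup_k\pm n_k^{-\alpha}H_k$. It is compact, because its generators form a sequence tending to zero. It contains every $n_k^{-\alpha}F_k$, and the lower bound follows as in (i).

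Put $\gamma=\min(1/2,\,1-1/q)$. We use Maurey's lemma [14]: in $L_q$, a convex combination of vectors of norm at most one lies within $Cs^{-\gamma}$ of an average of $s$ of these vectors, repetitions allowed.

A dense subset of $F$ consists of the finite sums

$$f=\sum_k\lambda_kn_k^{-\alpha}f_k,\qquad f_k\in\operatorname{conv}(\pm H_k),\quad\lambda_k\ge0,\quad\sum_k\lambda_k\le1.$$

Discard the terms with $n_k>n$. In each remaining term, approximate $f_k$ by an average of $s_k=\lceil(n/n_k)^{\alpha/\gamma}\rceil$ members of $\pm H_k$. Each term contributes an error of at most $C\lambda_kn^{-\alpha}$, so the total error is at most $Cn^{-\alpha}$.

Let $\kappa=1-\alpha/\gamma>0$. Then $s_kn_k\le2n(n_k/n)^\kappa$. The numbers $n_k$ grow geometrically, so

$$\sum_{n_k\le n}s_kn_k\left(1+\log\frac n{n_k}\right)\le Cn.$$

With $S=\lceil Cn\rceil$, inequality (6) gives $m\le Cn\log(em/n)$, and hence $m\le Cn$. The approximants therefore lie in a class of pseudo-dimension at most $Cn$. This proves the upper bound. ■

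### 3.3. *Proof of Theorem* 3

In this section $\|\cdot\|$ is the $L_2$-norm. We may assume that $F$ lies in the unit ball. Put $d_n=\min(\rho_n(F),a_n(F))$.

Let $K$ be the convex hull of a finite symmetric subset of $F$, and let $g$ be a standard Gaussian vector in its linear span $E$. Define

$$K_t=\{f\in K:\|f\|\le t\},\qquad w_K(t)=\mathbf E\max_{f\in K_t}\langle g,f\rangle,\qquad w(t)=\sup_Kw_K(t).$$

We need three facts about Gaussian vectors.

*Sudakov's inequality* [17, Section 7.4]. If $B\subset E$ is finite and $\delta$-separated, then

$$\delta\sqrt{\log|B|}\le C\,\mathbf E\max_{f\in B}\langle g,f\rangle.$$

*The two-sided Chevet inequality* [17, Section 11.2]. Let $\Gamma y=\sum_{i=0}^ny_ig_i$, where the $g_i$ are independent copies of $g$. Then

$$\mathbf E\sup_{y\in S^n}\Big|\max_{f\in K_t}\langle\Gamma y,f\rangle-w_K(t)\Big|\le Ct\sqrt{n+1}.\tag{7}$$

*Nelson's hypercontractive inequality* [12]. Let $T\phi(g)=\mathbf E_{g'}\phi(\frac12g+\frac{\sqrt3}2g')$, where $g'$ is an independent copy of $g$. Then

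$$(\mathbf E|T\phi|^2)^{1/2}\le(\mathbf E|\phi|^p)^{1/p}\qquad\text{for }p\ge5/4.$$

The operator $T$ is self-adjoint and multiplies linear functions by $1/2$.

Both widths lead to the same recursion.

**Lemma 3.** *Let $n\ge1$, $t>0$, and $0<\varepsilon\le1/2$. If $d_n<\varepsilon t$, then for every $K$*

$$w_K(t)\le13\,w_K(\varepsilon t)+Ct\sqrt{n\log(1/\varepsilon)},\tag{8}$$

*where $C$ is an absolute constant.*

**Proof.** *Case 1: $a_n(F)<\varepsilon t$.* Suppose that $w_K(t)-w_K(\varepsilon t)>2Ct\sqrt{n+1}$, with $C$ as in (7). Then there are a realization of $\Gamma$ and a number $\beta$ such that

$$\max_{f\in K_{\varepsilon t}}\langle\Gamma y,f\rangle<\beta<\max_{f\in K_t}\langle\Gamma y,f\rangle\qquad\text{for all }y\in S^n.$$

By convexity and a partition of unity, there is a continuous map $f:S^n\to K_t$ with $\langle\Gamma y,f(y)\rangle>\beta$. The odd map $(f(y)-f(-y))/2$ has the same properties. Its values lie outside $K_{\varepsilon t}$, so they have norm greater than $\varepsilon t$. Property 3 gives $a_n(F)\ge\varepsilon t$, a contradiction. Thus (8) holds.

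*Case 2: $\rho_n(F)<\varepsilon t$.* Let $H$ have pseudo-dimension at most $n$ and approximate $F$ within $\varepsilon t$. Choose a measurable maximizer $\xi=\xi(g)\in K_t$ of $\langle g,\cdot\rangle$, so that $w_K(t)=\mathbf E\langle g,\xi\rangle$.

For a random function $\eta$ on $X$ define

$$[\eta]=\Big\|\big(\mathbf E|\eta(\cdot)|^{4/3}\big)^{3/4}\Big\|.$$

This is a norm, and conditional expectations do not increase it. By Nelson's and Jensen's inequalities, applied at each point of $X$,

$$(\mathbf E\|T\eta\|^2)^{1/2}\le[\eta]\le(\mathbf E\|\eta\|^2)^{1/2}.\tag{9}$$

Put $v(x)=(\mathbf E\,\xi(x)^2)^{1/2}$, so that $\|v\|\le t$. Following [10] we use a cut operator $\mathcal C$, but we cut at the variable levels $\pm\varepsilon^{-2}v(x)$. At each point,

$$\mathbf E|\xi-\mathcal C\xi|^{4/3}\le\mathbf E\,|\xi|^{4/3}1_{\{|\xi|>\varepsilon^{-2}v\}}\le(\varepsilon v)^{4/3}.$$

Hence $[\xi-\mathcal C\xi]\le\varepsilon t$.

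The function $\mathcal C\xi$ is within $\varepsilon t$ of $\mathcal CH$. By Property 2, the class $\mathcal CH$ has an $\varepsilon t$-net of cardinality $M$, where $\log M\le Cn\log(1/\varepsilon)$. Let $\zeta=\zeta(g)$ be the first element of this net that is nearest to $\mathcal C\xi$. Then $[\xi-\zeta]\le3\varepsilon t$.

Put $\bar\xi=\mathbf E(\xi\mid\zeta)$. Since $\bar\xi-\zeta=\mathbf E(\xi-\zeta\mid\zeta)$, we have $[\xi-\bar\xi]\le6\varepsilon t$. Moreover, $\bar\xi$ takes at most $M$ values, all in $K_t$. Therefore

$$\mathbf E\langle g,\bar\xi\rangle\le t\sqrt{2\log M}.\tag{10}$$

Now put $\eta=T(\xi-\bar\xi)/2$. By convexity and symmetry, $\eta$ takes values in $K$. By (9), $\mathbf E\|\eta\|^2\le9\varepsilon^2t^2$.

Let $\Phi=\max_{f\in K_{\varepsilon t}}\langle g,f\rangle$. Scaling $\eta$ into $K_{\varepsilon t}$ shows that

$$\langle g,\eta\rangle\le\max\left(1,\frac{\|\eta\|}{\varepsilon t}\right)\Phi.$$

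The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi\le\varepsilon^2t^2$. By the self-adjointness of $T$ and the Cauchy–Schwarz inequality,

$$\mathbf E\langle g,\xi-\bar\xi\rangle=4\,\mathbf E\langle g,\eta\rangle\le4\sqrt{10}\,\big(w_K(\varepsilon t)+\varepsilon t\big).$$

Adding (10) proves (8). ■

Let $\mathcal N(t)$ be the least number of balls of radius $t$, centered in $F$, that cover $F$. If $f,f'\in F$ and $\|f'-f\|\le t$, then $(f'-f)/2$ belongs to $F$ and has norm at most $t$. Apply Sudakov's inequality inside each ball of a cover. For $0<\lambda<1$ this gives

$$\log\mathcal N(\lambda t)\le\log\mathcal N(t)+C\left(\frac{w(t)}{\lambda t}\right)^2.\tag{11}$$

We can now prove the theorem. Put $\gamma=1-1/(2\alpha)$. The assumption $\alpha>1/2$ means that $0<\gamma<1$. Constants may now depend on $F$ and $\alpha$, but not on $K$.

*Upper bounds.* Suppose that one of the three sequences is $O(n^{-\alpha})$. Then $d_n=O(n^{-\alpha})$ by Property 4. Fix $\varepsilon\le1/2$ with $13\varepsilon^\gamma\le1/2$. For each $0<t\le1$ there is an $n\le Ct^{-1/\alpha}$ with $d_n<\varepsilon t$. By Lemma 3,

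$$w_K(t)\le13\,w_K(\varepsilon t)+Ct^\gamma.$$

The number $B_K=\sup_{0<t\le1}t^{-\gamma}w_K(t)$ is finite, because $w_K(t)\le t\sqrt{\dim E}$. The last inequality gives $B_K\le B_K/2+C$. Hence

$$w(t)\le Bt^\gamma,\qquad0<t\le1,\tag{12}$$

for some constant $B$.

Sum (11), with $\lambda=1/2$, over $t=1,1/2,1/4,\dots$, starting from $\mathcal N(1)=1$. We obtain $\log\mathcal N(t)\le Ct^{-1/\alpha}$, that is, $e_n=O(n^{-\alpha})$. By Property 4, both widths are $O(n^{-\alpha})$ as well.

*Lower bounds.* Suppose that one of the three sequences is of exact order $n^{-\alpha}$. The first part and Property 4 show that $e_n$ is of this order. So $\log\mathcal N(t)$ is of exact order $t^{-1/\alpha}$ as $t\to0$.

For a sufficiently small fixed $\lambda$, inequality (11) now gives $w(t)\ge c_4t^\gamma$ for all small $t$, with $c_4>0$. Fix $\varepsilon\le1/2$ with $13B\varepsilon^\gamma\le c_4/2$. If $t$ is small and $d_n<\varepsilon t$, then taking the supremum over $K$ in (8) and using (12) yields

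$$\frac{c_4}2\,t^\gamma\le Ct\sqrt n,$$

that is, $n\ge ct^{-1/\alpha}$. This is impossible for $t=c'n^{-\alpha}$ with $c'$ small enough. Hence $d_n\ge\varepsilon c'n^{-\alpha}$, and both widths are of exact order $n^{-\alpha}$. ■
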